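# Convergence rates of the Metropolis–Hastings sampler for the Dhillon posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the component-wise Metropolis–Hastings sampler for the Jeffreys posterior of the Dhillon distribution converges, for every sample and every starting point. The answer depends on the unit of time and on the parity of the sample size $n$. For distinct observations, the sampler is geometrically ergodic if and only if $\theta$ and $1/\theta$ have posterior moments of all positive orders below one when $n$ is odd, and below two when $n$ is even. Otherwise, the total variation distance after $k$ iterations is $\exp\{-\Theta(k^{1/2})\}$ for odd $n$ and $\exp\{-\Theta(k^{3/5})\}$ for even $n$. The classification covers ties and the critical case, and it does not depend on the tuning of the proposals. We also obtain the exact range of finite posterior moments of $\theta$, and show that dividing the data by their geometric mean always restores geometric convergence. Failure times of harvester components illustrate the results.

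## 1. Introduction

Maintenance decisions often rest on a small number of failure times and on a lifetime model whose hazard need not be monotone. A simple model of this kind is due to Dhillon [1] and has hazard rate
$$
h(t)=\frac{\beta\theta t^{\beta-1}}{1+\theta t^\beta},\qquad \beta,\theta>0 .
$$
It is the log-logistic law, parametrized so that $\theta$ is the odds of failure within one unit of time. Abbas and Tang [2] studied objective priors for the log-logistic law. Working with $(\beta,\theta)$, Ramos et al. [3] derived the Jeffreys prior $1/(\beta\theta)$ and proved that its posterior is proper. They showed that the $m$th posterior moment of $\theta$ is finite if one observation is below 1 and $m+1$ are above 1. To sample the posterior they updated $\theta$ and $\beta$ in turn with Gamma random-walk proposals, checking convergence by diagnostics.

The posterior of $\beta$ does not depend on the unit of time. The sampler does, because holding $\theta$ fixed means different things in different units. For which samples and units does it converge geometrically, and how fast does it converge otherwise?

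The general theory does not settle this question. Roberts and Rosenthal [4], Fort et al. [5] and Johnson et al. [6] give sufficient conditions for geometric ergodicity of component-wise samplers, and Kwon et al. [7] compare the spectral gaps of different scans. Narrowing ridges are a known obstacle for random-walk algorithms [8, 9]. So is the absence of exponential moments [10], but the posterior of $(\log\theta,\log\beta)$ always has some.

For subgeometric chains, weak Poincaré inequalities [11, 12] give upper bounds, and Gao et al. [13] have developed them for two-component deterministic scans. Brešar and Mijatović [14] obtained lower bounds for continuous-time processes by comparing tails. The discrete-time theory of Brešar et al. [15] identifies polynomial exponents and leaves the detailed treatment of faster rates open.

We give a complete classification, which shows that the convergence of the sampler is decided by the moments of $\theta$. For distinct observations it reads as follows.

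| Sample size | Geometric convergence if and only if | Distance after $k$ iterations otherwise |
|---|---|---|
| odd | $E(\theta^r\mid\boldsymbol t)<\infty$ for $-1<r<1$ | $\exp\{-\Theta(k^{1/2})\}$ |
| even | $E(\theta^r\mid\boldsymbol t)<\infty$ for $-2<r<2$ | $\exp\{-\Theta(k^{3/5})\}$ |

The upper and lower bounds hold from every starting point for the nonreversible algorithm of [3], without modification. To our knowledge, no convergence rate was previously known for this algorithm.

Section 2 describes the shape of the posterior. Section 3 finds its moments and defines the sampler. Section 4 states and proves the classification, Section 5 applies it to data, and Section 6 concludes. The longer estimates are in two appendices.

## 2. Background and properties

Let $\boldsymbol t=(t_1,\dots,t_n)$, $n\ge2$, be positive observations that are not all equal. The Jeffreys posterior is
$$
p_J(\beta,\theta\mid\boldsymbol t)\propto\beta^{n-1}\theta^{n-1}\prod_{i=1}^n t_i^\beta(1+\theta t_i^\beta)^{-2}. \tag{1}
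$$
The letters $c,C$ denote positive constants that depend only on the sample and the proposals and may change from line to line. Other dependencies are shown by subscripts. We write $f\asymp g$ for $cg\le f\le Cg$.

Put $x_i=\log t_i$ and $L(\mu)=\sum_i|x_i-\mu|$. The minimum $D>0$ of $L$ is attained on the interval of medians $[m_-,m_+]$. The slopes of $L$ just to the right and left of this interval are $s_+$ and $-s_-$, where
$$
s_+=2\#\{i:x_i\le m_+\}-n,\qquad s_-=2\#\{i:x_i\ge m_-\}-n
$$
belong to $\{1,\dots,n\}$. For distinct observations, $m_-=m_+$ and $s_\pm=1$ if $n$ is odd, while $m_-<m_+$ and $s_\pm=2$ if $n$ is even. The decisive statistic is
$$
\kappa=\frac{\max\{s_+m_+,\,-s_-m_-\}}{D}\ \ge 0 . \tag{2}
$$

We use the coordinates $z=(u,b)=(-\log\theta,\log\beta)$, and always write $\beta=e^b$ and $\beta'=e^{b'}$. In these coordinates the posterior $\pi$ has density $p(u,b)\propto\beta^n\prod_i g(\beta x_i-u)$, where $g(y)=e^y/(1+e^y)^2$. Since $g(y)\asymp e^{-|y|}$,
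$$
p(u,b)\asymp\beta^ne^{-V(u,\beta)},\qquad V(u,\beta)=\sum_i|\beta x_i-u|=\beta L(u/\beta). \tag{3}
$$
For fixed $\beta$, the function $V$ equals $D\beta$ on $I_b=[\beta m_-,\beta m_+]$ and increases away from $I_b$ with slope between $1$ and $n$. By convexity,
$$
V(u,\beta)\ge D\beta+\max\{0,\ s_+(u-\beta m_+),\ s_-(\beta m_--u)\}, \tag{4}
$$
with equality when $u/\beta$ lies in a fixed neighbourhood of $[m_-,m_+]$. Integration gives
$$
\pi(\beta>R)\le Ce^{-cR}. \tag{5}
$$

## 3. Bayesian inference

### 3.1. Posterior moments

The following result replaces the sufficient condition of [3] by an exact one.

**Proposition 3.1.** *Let $r_\pm=\min_{\beta\ge0}\sum_i|1\pm\beta x_i|$. Then $E(\theta^r\mid\boldsymbol t)<\infty$ if and only if $-r_-<r<r_+$. Moreover, $\kappa\le1$ if and only if $E(\theta^r\mid\boldsymbol t)<\infty$ for all $r\in(-s_+,s_-)$.*

*Proof.* By (3), the moment is comparable to
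$$
\int_0^\infty\!\!\int_{\mathbb R}\beta^{n-1}e^{-V(u,\beta)-ru}\,du\,d\beta .
$$
The function $V+ru$ is Lipschitz and positively homogeneous on the half-plane $\beta\ge0$. If it is positive away from the origin, it is at least $c_r(|u|+\beta)$ and the integral converges. Otherwise it is bounded above on the unit neighbourhood of a ray, and the integral diverges. Since $V(0,\beta)>0$ for $\beta>0$, positivity need only be checked at $u=\pm1$. This gives $-r_-<r<r_+$.

Next, $r_-=\inf_{\mu>0}L(\mu)/\mu$. Thus $r_-\ge s_+$ if and only if $L(\mu)-s_+\mu\ge0$ for all $\mu$. This convex function is minimal at $m_+$, so the condition is $D\ge s_+m_+$. By symmetry, $r_+\ge s_-$ if and only if $D\ge-s_-m_-$. ∎

### 3.2. The sampling algorithm

One iteration of the algorithm in [3] consists of a Metropolis–Hastings update of $\theta$ followed by one of $\beta$. The proposals are
$$
\theta^*\sim\mathrm{Gamma}(a_\theta,a_\theta/\theta),\qquad \beta^*\sim\mathrm{Gamma}(a_\beta,a_\beta/\beta).
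$$
In the coordinates $(u,b)$ these are random walks. We allow any increment densities $q_1,q_2$ that are continuous, strictly positive and vanish at infinity, with $\int y^2q_1(y)\,dy<\infty$. This includes all Gamma and log-normal proposals.

If $z'$ is obtained by adding $y$ to the $i$th coordinate of $z$, let
$$
J_i(z,z')=\min\{p(z)q_i(y),\,p(z')q_i(-y)\}.
$$
The $i$th update $P_i$ moves from $z$ to $z'$ with density $J_i(z,z')/p(z)$, and otherwise stays at $z$. It is self-adjoint on $L^2(\pi)$, whose norm we denote by $\|\cdot\|$. The sampler $(Z_k)$ has kernel $P=P_1P_2$, and its time reversal is $P^*=P_2P_1$. Put
$$
\mathcal E_i(f)=\langle f,(I-P_i)f\rangle=\frac12\iint (f(z)-f(z'))^2J_i(z,z')\,dy\,dz,\qquad \mathcal E=\mathcal E_1+\mathcal E_2 .
$$
For every $H>0$,
$$
J_i(z,z')\ge c_H\min\{p(z),p(z')\}\qquad\text{when }|y|\le H. \tag{6}
$$

Finally, let $\Delta_k(z)=\sup_A|P^k(z,A)-\pi(A)|$. The sampler is *geometrically ergodic* if $\Delta_k(z)$ decays exponentially for $\pi$-almost every $z$. A common exponential rate can then be chosen for almost every $z$ [16].

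## 4. Convergence of the sampler

**Theorem 4.1.**

*(a) If $\kappa\le1$, then $P$ has norm less than one on the mean-zero functions in $L^2(\pi)$, and $\Delta_k(z)$ decays exponentially for every $z$.*

*(b) If $\kappa>1$, then for every $z$ and all $k\ge k_0(z)$,*
$$
e^{-Ck^\eta}\le\Delta_k(z)\le e^{-ck^\eta},\qquad
\eta=\begin{cases}1/2,& m_-=m_+,\\ 3/5,& m_-<m_+ .\end{cases}
$$
*The constants $c,C$ do not depend on $z$.*

Together with Proposition 3.1, this gives the table in the introduction. For example:

- $\boldsymbol t=(2,3,6)$ has $\kappa=1$, so convergence is geometric although $E(1/\theta\mid\boldsymbol t)=\infty$.
- $\boldsymbol t=(2,3,5)$ has exponent $1/2$.
- $\boldsymbol t=(2,3,5,7)$ has exponent $3/5$.

The exponents have an informal explanation. Suppose that $s_+m_+>D$ and that $\beta\approx R$ is large. At $u=\beta m_+$, no move of a single coordinate lowers $V$. At distance $\ell\ge1$ from this point, a proposal for $\beta$ is accepted with probability of order $\ell/R$.

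If the median is unique, the updates of $\theta$ keep $\ell$ of order one, and the chain escapes at rate $1/R$. If the medians form an interval, $u$ diffuses in $I_b$. Keeping it within distance $\ell$ then costs $\ell^{-2}$ per step, and the escape rate is $\min_\ell(\ell^{-2}+\ell/R)\asymp R^{-2/3}$. This is the familiar Airy scaling of a diffusion with linear killing. An escape rate $R^{-\gamma}$, balanced against the cost $e^{-DR}$ of reaching level $R$, suggests the exponent $1/(1+\gamma)$.

Accordingly, for the proofs we set
$$
\gamma=\begin{cases}0,&\kappa\le1,\\ 1,&\kappa>1,\ m_-=m_+,\\ 2/3,&\kappa>1,\ m_-<m_+,\end{cases}
\qquad \eta=\frac1{1+\gamma},\qquad w(b)=\min\{1,\beta^{-\gamma}\}.
$$

### 4.1. Upper bounds

The main estimate is a weighted Poincaré inequality, proved in Appendix A.

**Proposition 4.2.** *For each bounded measurable $f$ there is a number $a_f$, with $|a_f|\le\sup|f|$, such that*
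$$
\int w\,(f-a_f)^2\,d\pi\le C\,\mathcal E(f).
$$

The next two lemmas deal with the deterministic scan and with the deterministic starting point. Their proofs are in Appendix B. Both remain true with $P^*$ in place of $P$.

**Lemma 4.3.** *For $f\in L^2(\pi)$ we have $\|f\|^2-\|Pf\|^2\ge c\,\mathcal E(f)$.*

**Lemma 4.4.** *Let $\sigma$ be the first iteration by the end of which both coordinates have moved. Let $K$ be compact and $z\in K$. Then the measure $\mathbb P_z(Z_j\in\cdot\,,\ \sigma=j)$ has a density $h_j$ with respect to $\pi$ that vanishes at infinity, and*
$$
\mathbb P_z(\sigma>j)+\sup h_j\le C_Ke^{-2c_Kj}.
$$

*Proof of the upper bounds in Theorem 4.1.* If $\gamma=0$, Proposition 4.2 and Lemma 4.3 give
$$
\operatorname{Var}_\pi f\le C(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf)
$$
for bounded $f$, and hence for all $f\in L^2(\pi)$. This is the norm bound in (a).

For any $\gamma$, $|f|\le1$ and $R\ge1$, the same results and (5) give
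$$
\operatorname{Var}_\pi f\le CR^\gamma(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf)+Ce^{-cR}.
$$
This is a weak Poincaré inequality, and we iterate it as in [11, 12]. Applying it to $f,Pf,P^2f,\dots$ yields $\operatorname{Var}_\pi P^kf\le e^{-ckR^{-\gamma}}+Ce^{-cR}$. With $R=k^\eta$,
$$
\|P^kf-\pi(f)\|\le Ce^{-ck^\eta}\qquad(|f|\le1). \tag{7}
$$

Decomposing according to $\sigma$, we obtain
$$
|P^k(z,A)-\pi(A)|\le\mathbb P_z(\sigma>k/2)+\sum_{j\le k/2}(\sup h_j)\,\|P^{k-j}\mathbf 1_A-\pi(A)\| .
$$
If $\eta=1$, Lemma 4.4 and (7) complete the proof of (a). If $\eta<1$, they give a constant $c_0>0$ such that, for every compact $K$,
$$
\sup_{z\in K}\Delta_k(z)\le C_Ke^{-c_0k^\eta}. \tag{8}
$$
This proves the upper bound in (b). The same argument gives (8) for $P^*$. ∎

### 4.2. Lower bounds

We first show that the stationary chain can remain far out for a long time.

**Proposition 4.5.** *Let $\kappa>1$. There is a constant $C_1$ such that, for all large $N$, the stationary chain stays in $\{\beta\ge N^\eta\}$ at times $0,\dots,N$ with probability at least $e^{-C_1N^\eta}$.*

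*Proof.* Reflecting $u$, the $x_i$ and $q_1$ if necessary, assume that $s_+m_+>D$. Write $m=m_+>0$ and $y=u-m\beta$. Let $\alpha(z)$ be the probability of accepting a proposal for $\beta$ at $z$.

Suppose that $\beta$ is large and $|y|\le\sqrt\beta$, and put $\beta_0=u/m$. By (4), for all $\beta'>0$,
$$
V(u,\beta')\ge D\beta'+s_+m(\beta_0-\beta')_+\ge D\beta_0+\min\{D,s_+m-D\}\,|\beta'-\beta_0| .
$$
Also $V(u,\beta)\le D\beta+n|y|$ and $|\beta-\beta_0|=|y|/m$. Since $q_2$ is bounded, (3) gives
$$
\alpha(z)\le C\int_0^\infty\min\Big\{1,(\beta'/\beta)^ne^{C|y|-c|\beta'-\beta|}\Big\}\frac{d\beta'}{\beta'}\le\frac{C(1+|y|)}{\beta}. \tag{9}
$$
For the last step, use the first term of the minimum where $c|\beta'-\beta|\le2C|y|$ and the second term elsewhere.

For large $R$, put
$$
A=\{R\le\beta\le R+1\},\qquad \ell=R^{\gamma/2},\qquad f=\tfrac12\mathbf 1_A\,(1-|y|/\ell)_+ .
$$
On each line $b=\text{const}$ in $A$, the part $|y|\le1$ shows that
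$$
\int f^2p\,du\ge c\beta^ne^{-D\beta}. \tag{10}
$$
Hence $\|f\|^2\ge e^{-CR}$. On either side of $y=0$, the function $V$ is nondecreasing in $|y|$. Therefore
$$
\pi(f>0)\le C\pi(A\cap\{|y|\le\ell/2\})\le C\|f\|^2 .
$$
Since $f$ is $\ell^{-1}$-Lipschitz in $u$ and $q_1$ has a second moment, $\mathcal E_1(f)\le C\ell^{-2}\pi(f>0)$. This proves the first of the inequalities
$$
\mathcal E_1(f)\le CR^{-\gamma}\|f\|^2,\qquad \int\alpha f^2\,d\pi\le CR^{-\gamma}\|f\|^2. \tag{11}
$$
If $\gamma=2/3$, the second follows from (9), because $\ell/R=R^{-2/3}$. If $\gamma=1$, the median is unique, so $p\le C\beta^ne^{-D\beta-|y|}$, and the second inequality follows from (9) and (10).

Let $\bar\alpha=1-\alpha$ and $Q=\bar\alpha^{1/2}P_1\bar\alpha^{1/2}$. This operator is self-adjoint and preserves nonnegative functions. The probability that the stationary chain starts in $A$ and rejects its first $N+1$ proposals for $\beta$ is
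$$
\langle\mathbf 1_A\bar\alpha^{1/2},\,Q^N\bar\alpha^{1/2}\rangle .
$$
By (9), $\bar\alpha\ge1/2$ where $f>0$. So $\psi=f/\bar\alpha^{1/2}$, taken as zero where $f=0$, satisfies $f\le\psi\le\mathbf 1_A\bar\alpha^{1/2}$. Furthermore,
$$
\langle\psi,Q\psi\rangle=\|f\|^2-\mathcal E_1(f),\qquad \|\psi\|^2\le\|f\|^2+2\int\alpha f^2\,d\pi .
$$
Thus $\langle\psi,Q\psi\rangle\ge(1-CR^{-\gamma})\|\psi\|^2$ by (11). For even $N$, Jensen's inequality for the spectral measure of $\psi$ bounds the probability below by
$$
\langle\psi,Q^N\psi\rangle\ge\|\psi\|^2(1-CR^{-\gamma})^N\ge\exp(-CR-CNR^{-\gamma}).
$$
Take $R=N^\eta$. For odd $N$, apply the result to $N+1$. ∎

It remains to turn this into a lower bound from a fixed starting point. The link between return times and convergence rates is classical in renewal theory; see [16, 17]. We need a version valid at every large $k$. To obtain it, we show that a very small value of $\Delta_k(z)$ would produce a drift function incompatible with Proposition 4.5.

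*Proof of the lower bound in Theorem 4.1.* Fix $z$, and apply Lemma 4.4 to $\{z\}$, with constants $c_z,C_z$. The series $\sum_je^{c_zj}h_j$ converges uniformly, so it vanishes at infinity. Choose a compact set $K$ outside which it is at most $1/2$.

Define $\varphi_0=0$ and $\varphi_j=P^*\varphi_{j-1}+h_j$. Then $\varphi_j$ is a density of $\mathbb P_z(Z_j\in\cdot\,,\ \sigma\le j)$ with respect to $\pi$. The rest of the law of $Z_j$ lies on two lines, so
$$
\pi(|1-\varphi_k|)\le2\Delta_k(z). \tag{12}
$$
We also have
$$
1-\varphi_j=\mathbb P_z(\sigma>j)+\sum_{i=1}^j\big\{\pi(h_i)-(P^*)^{j-i}h_i\big\}.
$$
Lemma 4.4, the bound (8) for $P^*$, and the inequality $(j-i)^\eta\ge j^\eta-i^\eta$ now give
$$
|1-\varphi_j|\le C_ze^{-c_0j^\eta}\quad\text{on }K. \tag{13}
$$

Given $k$, let
$$
\rho=\exp(\tfrac12c_0k^{\eta-1}),\qquad G_l=\sum_{0\le j<l}\rho^j(1-\varphi_j).
$$
For $j\le k$ we have $\rho^j\le e^{c_0j^\eta/2}$. By (13), there is a number $B$, independent of $k$, such that $|G_l|\le B$ on $K$ for all $l\le k$. Take $k$ so large that $\log\rho\le c_z$ and $(\rho-1)(B+1)\le1/2$. The definition of $\varphi_j$ gives
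$$
G_{l+1}=1+\rho P^*G_l-\sum_{j=1}^l\rho^jh_j .
$$
Consequently $W_l=G_l+B+1$ satisfies $W_{l+1}\ge\rho P^*W_l$ outside $K$. For $l\le k$ we have $W_l\ge1$ on $K$, and hence, by induction on $l$, everywhere. The case $l=k$ of the inequality reads
$$
\rho P^*W_k\le W_k+\rho^k(1-\varphi_k)\quad\text{outside }K. \tag{14}
$$
Moreover, $\pi(W_k)=B+1+\sum_{j<k}\rho^j\,\mathbb P_z(\sigma>j)\le C_z$.

Let $(Y_j)$ be the stationary chain with kernel $P^*$, and let $\tau=\inf\{j\ge0:Y_j\in K\}$. By (12) and (14), the numbers $d_j=\mathbb E[W_k(Y_j);\tau\ge j]$ satisfy
$$
d_{j+1}\le\rho^{-1}d_j+2\rho^k\Delta_k(z).
$$
Proposition 4.5 applies to $(Y_j)$ by time reversal. Hence, for all $N$ beyond a threshold that does not depend on $k$,
$$
e^{-C_1N^\eta}\le\mathbb P(\tau\ge N)\le d_N\le C_z\rho^{-N}+2N\rho^k\Delta_k(z).
$$
Since $\eta<1$, there is an integer $\Lambda\ge1$, independent of $z$, with $c_0\Lambda/2>C_1\Lambda^\eta$. Take $N=\Lambda k$. For large $k$, the term $C_z\rho^{-N}=C_ze^{-c_0\Lambda k^\eta/2}$ is at most half of the left side. Therefore
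$$
\Delta_k(z)\ge\frac1{4\Lambda k}\exp\{-(C_1\Lambda^\eta+c_0/2)k^\eta\}. \qquad ∎
$$

### 4.3. Consequences for inference

Multiplying the data by $\lambda>0$ transforms the posterior by $(u,b)\mapsto(u+\beta\log\lambda,b)$, as the formula for $p$ shows. One may therefore sample in any unit and transform the draws back.

**Corollary 4.6.** *The sampler applied to $\lambda\boldsymbol t$ is geometrically ergodic if and only if*
$$
-m_--D/s_-\le\log\lambda\le-m_++D/s_+ .
$$
*This always holds when $1/\lambda$ is the geometric mean of the sample.*

*Proof.* Rescaling adds $\log\lambda$ to $m_\pm$ and leaves $D$ and $s_\pm$ unchanged, so the displayed condition is $\kappa\le1$. If $\sum_ix_i=0$, then $D=L(m_\pm)\ge n|m_\pm|\ge s_\pm|m_\pm|$. ∎

Centring is standard advice for improving MCMC [18]. Here it comes with a guarantee for every sample. Even without it, the central limit theorem survives.

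**Corollary 4.7.** *If $\pi(|f|^{2+\delta})<\infty$ for some $\delta>0$, then $k^{-1/2}\sum_{j=1}^k\{f(Z_j)-\pi(f)\}$ has a centred normal limit, possibly degenerate, from every starting point. This applies to $f=\theta^r$ whenever $-r_-<2r<r_+$.*

*Proof.* By (7), the strong mixing coefficients of the stationary chain are at most $Ce^{-ck^\eta}$. Ibragimov's theorem [19, Theorem 5] gives the central limit theorem for a stationary sequence with a moment of order $2+\delta$, provided that these coefficients raised to the power $\delta/(2+\delta)$ are summable. The result extends to any starting point because $\Delta_j(z)\to0$ and finitely many terms do not affect the limit. The last assertion follows because the range in Proposition 3.1 is open. ∎

**Remark 1.** Theorem 4.1 also holds for right-censored data with at least two distinct observed failure times. Each censored observation contributes $(x_i-\mu)_+$ to $L$, and $D,m_\pm,s_\pm$ are read from the new $L$. The power $\beta^n$ in (3) becomes $\beta^\nu$, where $\nu$ is the number of failures. The proofs use only that $\nu\ge1$, that $L$ is convex, coercive and piecewise linear with integer slopes and positive minimum, and that each logarithmic likelihood factor is Lipschitz in $\beta x_i-u$. For the same reason the theorem holds under the prior $1/(\beta^2\theta)$.

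**Remark 2.** For a random sample from $\mathrm{Dhillon}(\beta,\theta)$, the variables $\beta x_i+\log\theta$ are standard logistic. Hence $\beta D/n\to2\log2$ and $\beta m_\pm+\log\theta\to0$ almost surely. Geometric ergodicity is thus lost when the true value of $\max\{\theta,1/\theta\}$ exceeds $(4+o(1))^n$ for odd $n$, or $(2+o(1))^n$ for even $n$.

## 5. Application to harvester components

We use the failure times tabulated in [3] and read them as days, following the text of that paper. Its table lists 62 values for the diesel engine and 82 for the line divider. Both samples have the unique median 4, and ties make $s_+$ larger than it would be for distinct data.

Neither sample contains an observation below 1, so the moment condition of [3] does not apply. Since all $x_i\ge0$, Proposition 3.1 gives $r_+=n$. The posterior mean and standard deviation of $\theta$ therefore exist in both cases.

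**Table 1.** The statistic $\kappa$ in four units of time.

| Component | $s_+$ | $D$ | Days | Hours | Minutes | Seconds |
|---|---|---|---|---|---|---|
| Diesel engine | 6 | 65.8 | 0.13 | 0.42 | 0.79 | **1.16** |
| Line divider | 4 | 77.1 | 0.07 | 0.24 | 0.45 | 0.66 |

By Theorem 4.1, the sampler is geometrically ergodic for both datasets as tabulated. If the diesel-engine times are expressed in seconds, it converges at rate $\exp\{-\Theta(k^{1/2})\}$, whatever the values of $a_\theta$ and $a_\beta$.

## 6. Conclusions

The Metropolis–Hastings sampler for the Dhillon posterior has exactly three convergence regimes. They are determined by the statistic $\kappa$ and by whether the sample median is unique. Geometric convergence is equivalent to the existence of a specified range of posterior moments of $\theta$. Tuning cannot change the regime, but dividing the data by their geometric mean always gives the geometric one.

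The slower rates arise from rare excursions to large $\beta$, and they do not by themselves imply that a particular finite run is inaccurate. We have identified the powers of $k$ but not the constants multiplying them. Finding those constants and extending the classification to regression models remain open.

## Appendix A. The weighted Poincaré inequality

We prove Proposition 4.2 by a path argument in the spirit of [20]. Updates of $\theta$ lead to the median strip, and updates of $\beta$ lead from the strip to a line of much larger mass.

**Step 1: reduction to the median strip.** For $j\in\mathbb Z$, put
$$
F_j(b)=\Big(\int_j^{j+1}f(u,b)^2\,du\Big)^{1/2},\qquad p_j(b)=\beta^ne^{-V(j,\beta)},\qquad v(b)=\beta^ne^{-D\beta}.
$$
Define
$$
e_1(b)=\sum_jp_j(b)\{F_{j+1}(b)-F_j(b)\}^2,
$$
$$
e_2(b,b')=\sum_j\min\{p_j(b),p_j(b')\}\{F_j(b)-F_j(b')\}^2 .
$$
We have $p(u,b)\asymp p_j(b)$ for $|u-j|\le2$. Apply the reverse triangle inequality in $L^2([j,j+1]\times[j+1,j+2])$ for $e_1$, and in $L^2([j,j+1])$ for $e_2$. With (6), this gives
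$$
\int e_1\,db\le C\mathcal E_1(f),\qquad \iint_{|b-b'|\le H}e_2\,db\,db'\le C_H\mathcal E_2(f). \tag{15}
$$

Let
$$
M_b=\{\lfloor\beta m_-\rfloor,\dots,\lceil\beta m_+\rceil\},\qquad S(b)=\sum_{j\in M_b}F_j(b)^2 .
$$
On $M_b$ we have $p_j(b)\asymp v(b)$. Write $\bar F_j(b)=F_i(b)$, where $i$ is the point of $M_b$ nearest to $j$. Each step away from $M_b$ multiplies $p_j$ by at most $e^{-1}$. Hence, for $j>\max M_b$,
$$
\sqrt{p_j}\,|F_j-\bar F_j|\le\sum_{\max M_b\le i<j}e^{-(j-i)/2}\sqrt{p_i}\,|F_{i+1}-F_i|,
$$
and similarly on the left. Young's convolution inequality gives
$$
\sum_jp_j(b)\{F_j(b)-\bar F_j(b)\}^2\le Ce_1(b). \tag{16}
$$
Since $\sum_jp_j\bar F_j^2\le CvS$, it follows that
$$
\int wf^2\,d\pi\le C\mathcal E(f)+CX,\qquad X=\int wvS\,db. \tag{17}
$$
The quantity $X$ is finite because $f$ is bounded.

**Step 2: choice of moves.** We claim that for each $\varepsilon>0$ there is $b_*$ with the following property. For $|b|>b_*$ one can choose $M_b^\circ\subset M_b$ and an interval $U_b$ such that:

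1. $|U_b|\ge cw(b)$, and for each $b'$ the set $\{b:|b|>b_*,\ b'\in U_b\}$ has measure at most $Cw(b')$;
2. $|b-b'|\le C_\varepsilon$ and $p_j(b')\ge c_\varepsilon v(b)$ for $b'\in U_b$ and $j\in M_b^\circ$;
3. $(\#M_b)\,v(b)\le\varepsilon v(b')$ for $b'\in U_b$;
4. $wvS\le Cwv\sum_{j\in M_b^\circ}F_j^2+Ce_1$ at the point $b$.

Here $c$ and $C$ do not depend on $\varepsilon$. In the first three cases below we take $M_b^\circ=M_b$, so that property 4 is trivial. The number $H$ is chosen large in terms of $\varepsilon$, and then $b_*$ is chosen large.

*Case $b<-b_*$.* Take $U_b=[b+H,b+H+1]$. Then $\beta,\beta'\le1$, so $w=1$ at both points and the sets $M_b$ are uniformly bounded. Properties 1–3 follow from
$$
p_j(b')\asymp v(b')\asymp\beta'^{\,n}\ge e^{nH}v(b).
$$

*Case $b>b_*$ and $\gamma=0$.* Take $U_b=[b-2\delta,b-\delta]$, so that property 1 holds. Here $\delta>0$ is fixed so small that equality holds in (4) at $(u,\beta')$ for every $u\in I_b$. For such $u$,
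$$
V(u,\beta')\le D\beta'+\kappa D(\beta-\beta')\le D\beta,
$$
because $\kappa\le1$. Every $j\in M_b$ is within distance one of $I_b$, which gives property 2. Property 3 follows from $\#M_b\le C\beta$ and $v(b)/v(b')\le Ce^{-c\beta}$.

*Case $b>b_*$ and $\gamma=1$.* Take $U_b=\{b':H\le\beta-\beta'\le H+1\}$. This interval has length at least $1/\beta$, and the set of $b$ corresponding to a given $b'$ has length at most $1/\beta'$. Property 2 holds because $V$ is Lipschitz. Property 3 follows from $\#M_b\le2$ and $v(b)/v(b')\le2^ne^{-DH}$.

*Case $b>b_*$ and $\gamma=2/3$.* Put $\ell=\beta^{1/3}$, fix $\delta>0$ with $2\delta\max|m_\pm|\le1$, and take
$$
M_b^\circ=\mathbb Z\cap[\beta m_-+\ell,\ \beta m_+-\ell],\qquad U_b=\{b':\delta\ell\le\beta-\beta'\le2\delta\ell\}.
$$
Then $|U_b|\ge\delta\ell/\beta=\delta w(b)$. Also $b'\in U_b$ forces $\beta'\le\beta\le\beta'+C\beta'^{\,1/3}$, so property 1 holds. The choice of $\delta$ ensures that $M_b^\circ\subset I_{b'}$. Hence, for $j\in M_b^\circ$,
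$$
p_j(b')=v(b')\ge2^{-n}e^{D\delta\ell}v(b),
$$
which gives properties 2 and 3.

For property 4, move each $j\in M_b\setminus M_b^\circ$ by $\lceil2\ell\rceil$ steps towards the centre, reaching a point $j'\in M_b^\circ$. The Cauchy–Schwarz inequality gives $F_j^2\le2F_{j'}^2+C\ell e_1/v$. There are at most $C\ell$ such $j$, and each $j'$ is used at most twice. Thus
$$
S\le5\sum_{j\in M_b^\circ}F_j^2+C\ell^2e_1/v .
$$
Since $w=\ell^{-2}$, this is property 4.

**Step 3: absorption.** For $j\in M_b^\circ$ and $b'\in U_b$,
$$
F_j(b)^2\le3\{F_j(b)-F_j(b')\}^2+3\{F_j(b')-\bar F_j(b')\}^2+3S(b').
$$
Multiply by $v(b)$ and sum over $j$. Properties 2 and 3 and inequality (16) give
$$
v(b)\sum_{j\in M_b^\circ}F_j(b)^2\le C_\varepsilon e_2(b,b')+C_\varepsilon e_1(b')+3\varepsilon v(b')S(b').
$$
Integrate over $b'\in U_b$ and $|b|>b_*$. By properties 1 and 4 and by (15),
$$
\int_{|b|>b_*}wvS\,db\le C_\varepsilon\mathcal E(f)+C\varepsilon X .
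$$
Fix $\varepsilon$ so that $C\varepsilon\le1/2$. The part of $X$ with $|b|\le b_*$ is at most $C\int_{K_0}f^2\,dz$ for a fixed compact rectangle $K_0$. Together with (17), this yields
$$
\int wf^2\,d\pi\le C\mathcal E(f)+C\int_{K_0}f^2\,dz . \tag{18}
$$

**Step 4: the rectangle.** Let $a_f$ be the Lebesgue average of $f$ over $K_0$. Both $J_1$ and $J_2$ are bounded below on $K_0$. Integrating
$$
\{f(u,b)-f(u',b')\}^2\le2\{f(u,b)-f(u',b)\}^2+2\{f(u',b)-f(u',b')\}^2
$$
over $K_0\times K_0$ therefore gives $\int_{K_0}(f-a_f)^2\,dz\le C\mathcal E(f)$. Applying (18) to $f-a_f$ completes the proof. ∎

## Appendix B. The deterministic scan and the starting point

*Proof of Lemma 4.3.* We first show that $I+P_i\ge cI$, using odd cycles as in [20]. Fix a line in the $i$th coordinate direction and drop the index $i$. The contribution of this line to $\langle f,(I+P_i)f\rangle$ is $\iint\Phi(y,y')\,dy\,dy'$, where
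$$
\Phi(y,y')=\tfrac12\{f(y)+f(y')\}^2J(y,y')+2f(y)^2\{p(y)q(y'-y)-J(y,y')\}\ge0 .
$$
Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$ on $[-1,1]$. Take $y_1,y_2,y_3$ in a unit interval. Write $f_l=f(y_l)$ and $p_l=p(y_l)$, labelled so that $p_1\ge p_2\ge p_3$. We claim that
$$
\sum_{l\ne l'}\Phi(y_l,y_{l'})\ge c\sum_lp_lf_l^2 . \tag{19}
$$

If $p_3q_{\max}\ge p_1q_{\min}/2$, all three values of $J$ are at least $cp_1$. Then (19) follows from $\sum_{l<l'}(f_l+f_{l'})^2\ge\sum_lf_l^2$.

Otherwise, the second term of $\Phi(y_1,y_3)$ is at least $q_{\min}p_1f_1^2$. For $l=2,3$ we have $J(y_l,y_1)\ge q_{\min}p_l$ and $p_lf_l^2\le2p_l(f_l+f_1)^2+2p_1f_1^2$. So (19) holds again.

Integrate (19) over triples in each interval $[j,j+1]$, sum over $j$, and integrate over the lines. This proves $I+P_i\ge cI$, and hence $I-P_i^2\ge c(I-P_i)$.

Now let $\tilde f=P_2f$. Splitting the loss of norm between the two updates, as in [13, Lemma 3.4], gives
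$$
\|f\|^2-\|Pf\|^2\ge c\,\mathcal E_2(f)+c\,\mathcal E_1(\tilde f).
$$
Since $0\le I-P_i\le2I$,
$$
\mathcal E_1(f)\le2\mathcal E_1(\tilde f)+4\|f-\tilde f\|^2\le2\mathcal E_1(\tilde f)+8\mathcal E_2(f).
$$
The lemma follows. Exchanging the indices proves it for $P^*$. ∎

*Proof of Lemma 4.4.* Write $z=(u_0,b_0)$. Since $|(\log g)'|\le1$,
$$
|\partial_u\log p|\le n,\qquad |\partial_b\log p|\le n+\beta\sum_i|x_i| .
$$
There is therefore $\delta_K>0$ such that every proposal for $\theta$, and every proposal for $\beta$ made while $b=b_0$, is accepted with probability at least $\delta_K$. Thus $\mathbb P_z(\sigma>j)\le2(1-\delta_K)^j$.

Consider the paths with $\sigma=j$ on which $u$ moves first, in iteration $i\le j$. Until $b$ moves, we track the density $\phi$ of their law with respect to $p(u,b_0)\,du$.

- Just after the first move, $\phi(u)\le(1-\delta_K)^{i-1}q_1(u_0-u)/p(z)$.
- Each further rejected proposal for $\beta$ multiplies $\phi$ by at most $1-\delta_K$.
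- By reversibility, each further update of $\theta$ replaces $\phi$ by $P_1\phi$. This does not increase the supremum. It also preserves vanishing at infinity, because $P_1\phi(u)\le\phi(u)+\int q_1(y)\phi(u+y)\,dy$.
- The accepted proposal for $\beta$ in iteration $j$ produces a density with respect to $\pi$ that is at most $\phi(u)q_2(b_0-b)$.

The resulting density vanishes at infinity in $\mathbb R^2$ and is at most $C_K(1-\delta_K)^{j-1}$.

If $b$ moves first, exchange the roles of the coordinates. The accepted proposal for $\theta$ is then followed by one update $P_2$, which preserves both properties for the reasons just given. Summing over $i$ gives
$$
\sup h_j\le C_K\,j\,(1-\delta_K)^{j-1},
$$
and the lemma follows. The same proof applies to $P^*$. ∎
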